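# Sharp grounding limits for almost global phase-balancing of single-phase grid-forming converters on lossless, unloaded radial feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when the known small-signal phase-balancing of single-phase droop-controlled converters extends to almost all initial conditions. We use a nonlinear quasi-steady-state model without losses, loads, or current limits. A balanced source of fixed magnitude supplies a radial feeder with uncoupled phase conductors through a positive- and negative-sequence reactance $X_1$ and a zero-sequence reactance $X_0$. We prove that the balanced state is almost globally asymptotically stable for every such feeder with a converter on each phase, and all positive gains, if and only if $X_0/X_1$ lies in an explicit interval, approximately $[0.1096,\,42.01]$. Below the interval, three converters can lock to the grid with reversed phase sequence. Above it, converters can hold one phase at more than $1.5$ p.u. Both failures occur in networks that satisfy the small-signal conditions of Nudehi and Groß. Finally, we give a sufficient condition for any number of such feeders connected to a meshed transmission network through delta–wye transformers of one vector group. Its constant is optimal up to a factor of $4.1$.

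## I. Introduction

As generation moves into distribution systems, single-phase grid-forming converters may have to help form three-phase voltages. Each such converter measures only its own terminal. The $120^\circ$ spacing of the phases and their order must therefore emerge through the network.

Lu et al. [2] showed that the stable equilibria of the angle dynamics of three delta-connected droop-controlled converters are balanced. Small-signal conditions for three sources in delta and wye connections are reported in [3]. Nudehi and Groß [1] treat general lossless networks with standard transformers. After linearizing at zero power flow, they obtain stability conditions that involve only the topology and the types of control. For instance, one three-phase converter suffices in any network that is well-posed in their sense, whatever the reactances. They also propose a phase-balancing feedback, which is developed further in [4].

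The conditions of [1] do not say where the converters settle after start-up or a fault. Almost global results are available for identical Kuramoto oscillators on trees [5] and for dispatchable virtual oscillator control in balanced networks [6]. In those models the phases are not independent, so unbalanced attractors cannot appear. We are not aware of an almost global stability condition for feeders of single-phase droop-controlled converters coupled through a three-phase grid.

Our main result gives the exact range of grids for which the guarantee of [1] becomes almost global on all lossless, unloaded radial feeders. For a source of fixed magnitude, this range depends only on $X_0/X_1$, and grounding can be too strong as well as too weak. Inside the range, the guarantee holds for any feeder size, converter placement, and positive gains, with voltage droop included. For every ratio outside it, we construct a feeder with an exponentially stable unbalanced equilibrium. The topological conditions of [1] therefore do not imply almost global stability, even on radial networks.

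Section II states the problem, and Sections III and IV introduce the model. Section V contains the stability conditions and the constructions. Section VI evaluates two examples, and Section VII concludes.

### Mathematical notation

We identify $\mathbb C$ with $\mathbb R^2$ and write $j=\sqrt{-1}$ and $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Phases are indexed by $p\in\{a,b,c\}$, and $u=(1,e^{-j2\pi/3},e^{j2\pi/3})$. The numbers of positive and negative eigenvalues of a symmetric matrix $A$ are $\nu_+(A)$ and $\nu_-(A)$.

## II. Motivation and problem setup

A fault can leave the converter angles far from their operating point. Primary control should then restore nominal frequency, nominal magnitudes, and the phase sequence of the grid. We call the state in which every node of phase $p$ has voltage $u_p$, relative to the source angle, the *nominal equilibrium*.

**Definition 1 (Almost global phase-balancing).** A system balances almost globally if the nominal equilibrium is exponentially stable and attracts all initial conditions outside a set of measure zero.

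A grid operator typically knows the sequence reactances at a substation but has little control over the converters behind it. We therefore ask for which reactances Definition 1 holds for *all* feeders and gains.

## III. Power network model

### A. Network topology

**Assumption 1 (Radial feeder).** A feeder consists of three disjoint finite trees, one per phase, whose roots form the feeder head. Each edge is a lossless branch with susceptance $b_{ik}>0$. Each tree has at least one *converter node*, where a single-phase converter is connected to an ideal grounded neutral. The remaining *interior nodes* have no injection.

This covers any radial arrangement of the three-phase lines and single-phase branches of [1]. Converters on different phases need not share a bus. We denote node voltages by $V_i\in\mathbb C$ and the head voltages by $z_a,z_b,z_c$.

### B. Quasi-steady-state model

The grid is a balanced source of magnitude one behind the reactance $X_1\in(0,\infty)$ in positive and negative sequence and $X_0\in(0,\infty]$ in zero sequence. We measure angles relative to the source and choose the base so that $X_1=1$. With $\kappa:=X_1/X_0-1\ge-1$, the network energy is

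$$U_{\rm net}=\underbrace{\frac12\sum_p|z_p-u_p|^2+\frac\kappa6\Big|\sum_pz_p\Big|^2}_{\text{grid energy}}+\sum_{(i,k)}\frac{b_{ik}}2|V_i-V_k|^2 .$$

Its gradient with respect to $V_i=v_ie^{j\theta_i}$ is $j$ times the current injected at node $i$. Thus the interior voltages minimize $U_{\rm net}$, and the converter powers are

$$P_i=\partial U_{\rm net}/\partial\theta_i,\qquad Q_i=v_i\,\partial U_{\rm net}/\partial v_i .$$

The gradient of the grid energy with respect to $z_p$ is $z_p-(u_p-w)$, where

$$w:=\frac\kappa3\sum_pz_p. \tag{1}$$

In the standard model [7], a delta–grounded-wye transformer with reactance $X_T$ has energy $\|z-E\|^2/(2X_T)$. Here $E=(V_a-V_b,V_b-V_c,V_c-V_a)/\sqrt3$ is formed from the delta-side voltages. If a line of reactance $X_L$ joins the delta side to the source, then

$$X_1=X_L+X_T,\qquad X_0=X_T,\qquad \kappa=X_L/X_T. \tag{2}$$

A delta–delta transformer gives $X_0=\infty$.

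## IV. Grid-forming converter control

The single-phase converters use the droop law of [1], with zero power setpoints and unit voltage setpoints. The source is a three-phase converter with fixed magnitude and frequency droop $m_0\ge0$, where $m_0=0$ models an infinite bus. Since the source absorbs $\sum_kP_k$, the dynamics in its frame are

$$\dot\theta_i=-m_{P,i}P_i-m_0\sum_kP_k,\qquad \tau_i\dot v_i=1-v_i-m_{Q,i}Q_i. \tag{3}$$

Angles are taken modulo $2\pi$ and $v_i>0$. The parameters $m_{P,i},m_{Q,i},\tau_i>0$ may differ between converters.

## V. Stability conditions

We first reduce the problem to the stationary points of an energy function, and then to a problem in plane geometry. The limits are expressed through

$$\rho(x):=\sqrt{x^2-x+1},\qquad s(x):=\frac{2x-1}{\rho(x)},$$

$$\lambda_{\rm rev}:=\max_{x\ge1/2}\frac{s(x)-1}{x}\approx0.36942,\qquad \lambda_{\rm inv}:=\max_{x\ge1/2}\frac{s(x)-(2x-1)}{x}\approx0.073157 .$$

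The maxima are attained near $x=1.8398$ and $x=0.7365$. Since $s'=3/(2\rho^3)$, the function $s$ is strictly concave on $[1/2,\infty)$. The proofs do not rely on these decimal values. Evaluating at $x=2$ gives the bound that we need, $\lambda_{\rm rev}\ge(\sqrt3-1)/2>3/8.2$.

### A. Overall system dynamics

We use the logarithmic energy function known for lossless droop-controlled networks [8]. Let $\psi_i(v)=(v-1-\ln v)/m_{Q,i}$ at converter nodes and $\psi_i=0$ elsewhere, and set

$$U:=U_{\rm net}+\sum_i\psi_i(|V_i|).$$

As a function of the interior voltages, $U$ is a strictly convex quadratic. Let $W(\theta,v)$ be its minimum over them. Then (3) reads $(\dot\theta,\dot v)=-K\nabla W$, where $K\succ0$ is block diagonal with blocks $\operatorname{diag}(m_{P,i})+m_0\mathbf 1\mathbf 1^{\mathsf T}$ and $\operatorname{diag}(m_{Q,i}v_i/\tau_i)$.

**Definition 2 (Candidate).** A candidate is a voltage profile with nonzero converter voltages at which $\nabla U=0$ and $\nabla^2U\succeq0$.

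**Lemma 1 (Reduction to candidates).** If the nominal equilibrium is the only candidate, the system balances almost globally.

*Proof.* At an equilibrium, the Jacobian is $-K\nabla^2W$. The matrix $\nabla^2W$ is a Schur complement of $\nabla^2U$, and one is positive (semi)definite exactly when the other is.

At the nominal equilibrium, a null direction of $\nabla^2U$ must be constant on each tree and preserve the converter magnitudes. It therefore equals $j\phi_pu_p$ on tree $p$, with $\phi_p$ real. The grid energy forces these three numbers to coincide, so $\phi=0$. This proves exponential stability.

The function $W$ is analytic with compact sublevel sets. By Łojasiewicz's theorem [9], a trajectory of an analytic gradient system that stays in a compact set converges to a single equilibrium. An equilibrium that is not a candidate is a fixed point of the time-one map with an eigenvalue larger than one. For a $C^1$ map with everywhere nonsingular differential, the initial points converging to such fixed points form a null set [10, Thm. 2]. ∎

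### B. Preliminary results

The next lemma removes the dependence on the size and shape of the feeder.

**Lemma 2 (Voltages of one phase).** Consider a candidate and one tree with root voltage $z$. Write the gradient of the grid energy with respect to $z$ as $b(z-E)$, with $b>0$. Then there is a unit complex number $n$ such that $V_i=v_in$ with $v_i>0$ throughout the tree, and $E=hn$ with $h\in\mathbb R$. With $r=|z|$,

$$b(h-r)(r-1)=\sum_{(i,k)}b_{ik}(v_i-v_k)^2+\sum_i\psi_i'(v_i)(v_i-1). \tag{4}$$

Either $h=1$ and all $v_i=1$, or $r$ lies strictly between $h$ and $1$. If $h\ge1$, then all $v_i\ge1$.

*Proof.* A subtree without converters has the voltage of its parent. Hence, if any voltage vanishes, some node $i$ with $V_i=0$ has a child $k$ with $V_k\ne0$. Set $V_i=j\epsilon V_k$ and rotate the subtree of $k$ by $\phi$. At $\epsilon=\phi=0$ we get $\partial_\phi^2U=0$ and $\partial_\epsilon\partial_\phi U=-b_{ik}|V_k|^2\neq0$, contradicting $\nabla^2U\succeq0$.

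For any edge $(i,k)$, rotating the subtree of the child $k$ changes only the term $-b_{ik}\langle V_i,e^{j\phi}V_k\rangle$. The first- and second-order conditions therefore align $V_k$ with $V_i$. Stationarity at the root then gives $E=hn$, and

$$\sum_kb_{ik}(v_i-v_k)+\psi_i'(v_i)+\mathbf 1_{\{i\text{ is the root}\}}\,b(r-h)=0. \tag{5}$$

Multiplying by $v_i-1$ and summing gives (4). Its right side is positive unless all $v_i=1$, in which case (5) gives $h=1$.

Finally, suppose that $\min_iv_i<1\le h$. At a minimizing node, all terms of (5) are nonpositive and hence zero. That node has no converter, and its neighbors are minimizers too. The whole tree then has no converter, a contradiction. ∎

For a single feeder, Lemma 2 gives

$$z_p=r_pn_p,\qquad u_p-w=h_pn_p .$$

If $w=0$ and all $h_p\ge0$, the candidate is therefore nominal. Let $N=[n_a\ n_b\ n_c]\in\mathbb R^{2\times3}$. Rotating each tree $p$ by $\epsilon\xi_p/r_p$ changes only the grid energy, with second derivative $\xi^{\mathsf T}H\xi$. Every candidate thus satisfies

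$$H:=\operatorname{diag}(h_p/r_p)+\tfrac\kappa3N^{\mathsf T}N\succeq0. \tag{6}$$

These conditions are invariant under the symmetries of the triangle $u_a,u_b,u_c$, so we may relabel the phases.

Let $d_p=|w-u_p|$, and let $\beta_p=(1+2\langle w,u_p\rangle)/3$ be the barycentric coordinates of $w$. Put $e_2=\beta_a\beta_b+\beta_b\beta_c+\beta_c\beta_a$ and $e_3=\beta_a\beta_b\beta_c$.

**Property 1 (Geometry of the source triangle).**

1. $e_2=(1-|w|^2)/3$, $\;d_p^2=3(1-e_2-\beta_p)$, and $\sum_pd_p^2=3+3|w|^2$.
2. If $\lambda w=\sum_py_p(u_p-w)$ with real coefficients, then $Y\beta_p=y_p+\lambda/3$, where $Y=\lambda+\sum_py_p$.
3. If $0<|w|<1$ and $\beta_p$ is the largest coordinate, then $d_p<1$.
4. If $\beta_b,\beta_c<0$, then $\operatorname{Re}w>1$, and both $w-u_b$ and $w-u_c$ have length above $\sqrt3$ and argument in $[-30^\circ,30^\circ]$.

Items 1 and 2 follow by expanding inner products. Item 3 follows from $\langle w,u_p\rangle\ge|w|/2$. Item 4 follows from $w-u_b=(1-\beta_b)(u_a-u_b)-\beta_c(u_a-u_c)$ and its analogue for $c$.

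**Lemma 3 (Strongly grounded grids).** If $0\le\kappa\le3/\lambda_{\rm rev}$, the only candidate is the nominal equilibrium.

*Proof.* For $\kappa=0$, we have $w=0$, and (6) gives $h_p\ge0$. Otherwise, let $\lambda=3/\kappa\ge\lambda_{\rm rev}$, so that $\sum_pz_p=\lambda w$. We distinguish cases by the signs of the $h_p$.

*Case 1: all $h_p\ge0$.* By Lemma 2, $r_p=(1-\alpha_p)h_p+\alpha_p$ for some $\alpha_p\in[0,1]$. Since $-w=h_pn_p-u_p$,

$$\langle z_p-u_p,-w\rangle=(1-\alpha_p)|w|^2+\alpha_p(1+h_p)(1-\langle n_p,u_p\rangle)\ge0 .$$

Summing over $p$ gives $-\lambda|w|^2\ge0$, so the candidate is nominal.

*Case 2: $h_a=0$ and $h_b<0$.* Here $w=u_a$ and $h_c=\pm\sqrt3$. If $h_c<0$, any nonzero $\xi\in\ker N$ violates (6). If $h_c>0$, then $r_c>1$, $\langle n_c,u_c\rangle=\sqrt3/2$, and $\langle n_b,u_c\rangle=0$. Projecting $\sum_pz_p=\lambda u_a$ on $u_c$ gives $r_a>(\lambda+\sqrt3)/2>1$, contradicting Lemma 2.

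In the remaining cases all $h_p\ne0$. Define

$$y_p=r_p/h_p,\qquad D=\operatorname{diag}(y_p),\qquad M=\lambda I_2+NDN^{\mathsf T}.$$

Property 1.2 gives $Y\beta_p=y_p+1/\kappa$. The inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and its Schur complement [11]. Applying this to both diagonal blocks of $\left[\begin{smallmatrix}D^{-1}&N^{\mathsf T}\\N&-\lambda I_2\end{smallmatrix}\right]$ gives

$$\nu_-(H)+2=\nu_-(D)+\nu_+(M),\qquad \dim\ker H=\dim\ker M. \tag{7}$$

By (6), at most two of the $h_p$ are negative.

*Case 3: $h_b,h_c<0<h_a$.* By (7), $M\preceq0$, so $\operatorname{tr}M=\lambda+Y\le0$. Hence $Y<0$ and $\beta_a<0$. After relabeling, $w=-x+j\eta$ with $x>1/2$ and $\eta\ge0$. Since $d_a>1$, Lemma 2 gives $y_a>1/d_a$ and $|y_c|<1/d_c$. Eliminating $Y$ between phases $a$ and $c$ yields

$$\lambda<G(w):=\frac{(2x-1)/d_c-(1+x+\sqrt3\eta)/d_a}{x+\eta/\sqrt3}.$$

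Let $150^\circ+\alpha$ and $150^\circ+\chi$ be the arguments of $w-u_a$ and $w-u_c$. Then $\alpha\in(-60^\circ,30^\circ]$, $\chi\in(-60^\circ,120^\circ)$, and $d_ae^{j\alpha}=\sqrt3+d_ce^{j\chi}$. The numerator of $G$ equals

$$2\cos(\chi-30^\circ)-2\cos(\alpha+30^\circ).$$

If $\alpha\le0$, then $\chi\le0$ and the numerator is nonpositive, which is impossible. So $\alpha>0$ and $\phi:=\chi-\alpha>0$. By the law of sines, $d_a=\sqrt3\sin\chi/\sin\phi$, and the denominator of $G$ is $\frac2{\sqrt3}d_a\cos\alpha-1=\sin(\chi+\alpha)/\sin\phi$. Therefore

$$G(w)=\frac{2\sin\phi\,\sin(30^\circ-\phi/2)}{\cos(\alpha+\phi/2)} .$$

Positivity forces $\phi<60^\circ$, and for fixed $\phi$ this expression increases with $\alpha\in(0,30^\circ]$. The value $\alpha=30^\circ$ describes a real point $-x'$ with $x'>1/2$, at which $G=(s(x')-1)/x'$. Thus $\lambda<\lambda_{\rm rev}$, a contradiction.

*Case 4: $h_a<0<h_b,h_c$.* Now $Y\beta_b,Y\beta_c>0$. If $Y<0$, Property 1.4 gives $r_b,r_c>1$ and $0<\lambda\operatorname{Re}w=\sum_p\operatorname{Re}z_p<1-\sqrt3$, which is false. Hence $Y,\beta_b,\beta_c>0$. By (7), $\nu_+(M)=1$, so $\det M\le0$. Write

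$$M=YM_0+T/\kappa,\qquad M_0=\sum_p\beta_pn_pn_p^{\mathsf T},\qquad T=3I_2-NN^{\mathsf T}.$$

Here $\operatorname{tr}M_0=1$, and $T\succ0$ because the $n_p$ are not all parallel.

The triangle $w,u_b,u_c$ has area $|\beta_a|\,3\sqrt3/4$. The squared sine of the angle between $n_b$ and $n_c$ is therefore $C\beta_a^2d_a^2$, with $C=27/(4\prod_pd_p^2)$, and likewise for the other pairs. Property 1.1 and the identity $\beta_p^2(1-\beta_p)=e_2\beta_p-e_3$ give

$$\sum_p\beta_pd_p^2=3e_2,\qquad \prod_pd_p^2=27(e_2^2-e_2^3-e_3),$$

$$\sum_p(1-\beta_p)\beta_p^2d_p^2=3e_2^2-e_3(6-9e_2).$$

It follows that $\det M_0=3Ce_2e_3$ and $\det M=Y^2\det M_0+YS/\kappa+\det T/\kappa^2$, where

$$S=3-\operatorname{tr}(M_0T)=3-C\sum_p(1-\beta_p)\beta_p^2d_p^2=3C\big[e_2^2(3-4e_2)-e_3(2+3e_2)\big].$$

If $e_2e_3\ge0$, then $M_0\succeq0$ and $M\succ0$, which is excluded. So $\beta_a<0$ and $e_3<0<e_2$, and $\det M\le0$ implies

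$$\kappa Y\ge\frac{(3-4e_2)e_2}{|e_3|}+\frac2{e_2}+3. \tag{8}$$

Relabel so that $\beta_b\ge\beta_c$, which gives $\beta_b>1/2$. Put $g=1-\beta_b$ and $q=|\beta_a|\beta_c$. Then $0<e_2=\beta_bg-q<1/4$ and $|e_3|=\beta_bq$. Property 1.3 gives $d_b<1$, so $r_b<1$ and $\kappa Y\beta_b<\kappa/d_b+1$. Combining this with (8),

$$\kappa>2d_b\,(e_2/q+\beta_b/e_2).$$

Set $t=q/g^2$ and $k=e_2/g$. Then $1-k=g(1+t)$, so $0<k<1$, and $d_b=g\sqrt{3(1+t)}$. The last inequality becomes

$$\kappa>2\sqrt{3(1+t)}\left[\frac kt+1+\frac{t(1-k)}{(1+t)k}\right].$$

For $t\ge5$, the right side exceeds $2\sqrt{18}>8.4$. For $t<5$, the arithmetic–geometric mean inequality bounds the bracket below by $2/\sqrt{1+t}+1/(1+t)$, so $\kappa>4\sqrt3+\sqrt2>8.3$. Both contradict $\kappa\le3/\lambda_{\rm rev}<8.2$. ∎

For $\kappa<0$, we instead set $\lambda=3X_1/(X_0-X_1)\ge0$, so that $\kappa=-3/(3+\lambda)$. We introduce a free variable $w'\in\mathbb C$ and define $\tilde U=U+\frac{3+\lambda}2|w'-w|^2$, with $w$ given by (1). Expanding shows that $\tilde U$ is $U$ with the grid energy replaced by

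$$\frac12\sum_p|z_p-(u_p-w')|^2+\frac\lambda2|w'|^2. \tag{9}$$

With $w'=w$, the functions $U$ and $\tilde U$ have the same stationary points, and their Hessians there are positive (semi)definite together.

**Lemma 4 (Weakly grounded grids).** If $\kappa<0$ and $\lambda\ge\lambda_{\rm inv}$, the only candidate is the nominal equilibrium.

*Proof.* The diagonal of (6) gives $h_p=d_p>0$. By Lemma 2, $\sigma_p:=1-r_p/d_p$ has the sign of $d_p-1$. Equation (1) and Property 1.2 give

$$\lambda w=\sum_p\sigma_p(u_p-w),\qquad Y\beta_p=\sigma_p+\lambda/3,\qquad Y=\lambda+\sum_p\sigma_p. \tag{10}$$

Since $\sum_pd_p^2\ge3$, at most two of the $\sigma_p$ are negative.

*Case 1: all $\sigma_p\ge0$.* Then all $\beta_p>0$, so $|w|<1$. Property 1.3 forces $w=0$, and the candidate is nominal.

*Case 2: $\sigma_a<0\le\sigma_b,\sigma_c$.* Here $d_a<1$, so $0<\operatorname{Re}w<2$. The real part of (10) reads

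$$\lambda\operatorname{Re}w+(\sigma_b+\sigma_c)(\operatorname{Re}w+\tfrac12)=\sigma_a(1-\operatorname{Re}w).$$

Hence $\operatorname{Re}w>1$, that is, $\beta_b+\beta_c<0$. By (10), $Y,\beta_b,\beta_c<0$. Thus $d_b,d_c>\sqrt3$ and

$$\sigma_b+\sigma_c<|Y|(\beta_a-1)<\tfrac23|Y|.$$

Move $w'=w+j\epsilon n_a$ and keep each tree $p$ aligned with $u_p-w'$. In phase $a$, keep the magnitudes fixed. In phases $b$ and $c$, replace $v_i$ by $1+(v_i-1)(d-1)/(d_p-1)$, where $d=|u_p-w'|$. Along this path, $\tilde U$ has the form $\frac\lambda2|w'|^2+\sum_pf_p(|u_p-w'|)$, and (5) gives $f_p'(d_p)=\sigma_pd_p$.

In phases $b$ and $c$ we have $v_i\ge1$, so $\psi_i''(v_i)(v_i-1)\le\psi_i'(v_i)$. By (4),

$$\begin{aligned}(d_p-1)^2f_p''(d_p)&=(d_p-r_p)^2+\sum b_{ik}(v_i-v_k)^2+\sum\psi_i''(v_i)(v_i-1)^2\\&\le(d_p-r_p)(d_p-1).\end{aligned}$$

Hence $f_p''(d_p)-\sigma_p\le\sigma_p/(d_p-1)$. The second derivative of $\tilde U$ along the path is

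$$Y+\sum_{p=b,c}\big(f_p''(d_p)-\sigma_p\big)\langle jn_a,n_p\rangle^2\le Y+\frac{\sigma_b+\sigma_c}{\sqrt3-1}<0,$$

a contradiction.

*Case 3: $\sigma_b,\sigma_c<0\le\sigma_a$.* Relabel so that $w=-x+j\eta$ with $\eta\ge0$, and let $\rho=\rho(x)$. Then $d_b^2=\rho^2+\sqrt3\eta+\eta^2<1$, so $0<x<1$ and $\sqrt3\eta<1/4$. The real part of (10) reads

$$(|\sigma_b|+|\sigma_c|)(x-\tfrac12)=\lambda x+\sigma_a(1+x),$$

so $x>1/2$. Thus $\beta_a<0<\beta_b$, and (10) gives $-Y\ge\lambda/(2x-1)$. Since $r_b<1$,

$$\frac{1-d_b}{d_b}>|\sigma_b|=-Y\beta_b+\frac\lambda3\ge\lambda\,\frac{x-\eta/\sqrt3}{2x-1}\ge\frac{\lambda x(1-\sqrt3\eta)}{2x-1}.$$

On the other hand, $d_b-\rho\ge\sqrt3\eta/2$ and $1-\rho<1/2$. The left side is therefore at most $(1-\rho)(1-\sqrt3\eta)/\rho$. This gives $\lambda<(2x-1)(1-\rho)/(\rho x)\le\lambda_{\rm inv}$, a contradiction. ∎

### C. Stable unbalanced equilibria

We construct both examples at $m_{Q,i}=0$. The Jacobian of (3) is then block triangular, with voltage eigenvalues $-1/\tau_i$. Hence a stationary point of $U_{\rm net}$, restricted to unit converter magnitudes, is exponentially stable if its Hessian is positive definite. By the implicit function theorem, it persists and remains stable for small $m_{Q,i}>0$.

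**Lemma 5 (Reversed phase sequence).** Let $\kappa>3/\lambda_{\rm rev}$, and let the feeder consist of three converters at its head. For sufficiently small $m_{Q,i}$, there are three exponentially stable equilibria at which the negative-sequence voltage exceeds the positive-sequence voltage.

*Proof.* Let $\lambda=3/\kappa<\lambda_{\rm rev}$. The strictly concave function $s(x)-1-\lambda x$ is negative on $[1/2,1]$ and positive somewhere. Its smallest root in $[1/2,\infty)$ therefore satisfies $x>1$ and $s'(x)>\lambda$. Set

$$z_a=1,\qquad z_p=-\frac{x+u_p}{\rho(x)}\quad(p=b,c). \tag{11}$$

These voltages have unit magnitude and sum to $1-s(x)=-\lambda x$. Thus $w=-x$, and $u_p-w=h_pz_p$ with $h=(1+x,-\rho,-\rho)$. All $P_p$ vanish, so (11) is an equilibrium. Its Hessian in the angles is $H$.

The matrix $M$ of Lemma 3 is diagonal here, with

$$M_{22}=\lambda-s'(x)<0,\qquad xM_{11}=\frac{(2x-1)(2-x)}{2\rho^3}-\frac1{1+x}.$$

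The identity $4\rho^6-[(2x-1)(2-x)(1+x)]^2=27x^2(x-1)^2$ shows that $M_{11}<0$. By (7), $H\succ0$.

The positive- and negative-sequence components of (11) are $(\rho+x-2)/(3\rho)$ and $(\rho+x+1)/(3\rho)$. Both are positive, and the second is larger. Cyclic symmetry gives two further equilibria. ∎

The second example resembles the neutral inversion that magnetic saturation can cause in ungrounded systems [12]. Here droop control causes it.

**Lemma 6 (Neutral inversion).** Let $\kappa<0$ and $0\le\lambda<\lambda_{\rm inv}$. There is a feeder with five converters that, for sufficiently small $m_{Q,i}$, has an exponentially stable equilibrium with $|z_a|>3/2$.

*Proof.* Join the head to a bus with three converters by a three-phase line of susceptance $\epsilon$. Attach two more converters to phases $b$ and $c$ of the head by branches of susceptance $1/\epsilon$. Let $B_a=\epsilon$ and $B_b=B_c=\epsilon+1/\epsilon$.

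Fix unit converter magnitudes and $w'\notin\{u_a,u_b,u_c\}$. By (9), $\tilde U$ is minimized by aligning tree $p$ with $u_p-w'$ and taking $|z_p|=(|u_p-w'|+B_p)/(1+B_p)$. This minimum is nondegenerate, since in polar coordinates the Hessian of each phase consists of the scalar $1+B_p$ and a grounded Laplacian with positive weights. Its value is

$$\Psi_\epsilon(w')=\frac\lambda2|w'|^2+\frac12\sum_p\frac{B_p}{1+B_p}\big(|w'-u_p|-1\big)^2 .$$

As $\epsilon\to0$, the weights tend to $(0,1,1)$, and $\frac{d}{dx}\Psi_0(-x)=\lambda x+2x-1-s(x)$. This derivative is strictly convex on $[1/2,1]$, negative somewhere in that interval, and nonnegative at $x=1$. Its largest root $x\in(1/2,1]$ therefore has positive slope.

At $w'=-x$, symmetry makes the transverse first derivative and the mixed second derivative vanish. The transverse second derivative is $\lambda+2-2(x-\frac12)^2/\rho^3>0$. So $-x$ is a nondegenerate local minimum of $\Psi_0$, and it persists for small $\epsilon$. By Schur complements, it yields a nondegenerate local minimum of the network energy at unit converter magnitudes. Finally, $|z_a|\to1+x>3/2$. ∎

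### D. Main result

**Theorem 1 (Sharp grounding limits).** Fix the grid of Section III and $m_0\ge0$. The system (3) balances almost globally for every feeder satisfying Assumption 1 and all positive $m_{P,i},m_{Q,i},\tau_i$ if and only if

$$\underbrace{\frac{\lambda_{\rm rev}}{3+\lambda_{\rm rev}}}_{\approx\,0.1096}\ \le\ \frac{X_0}{X_1}\ \le\ \underbrace{1+\frac3{\lambda_{\rm inv}}}_{\approx\,42.01}. \tag{12}$$

*Proof.* For $X_0\le X_1$, (12) is the hypothesis of Lemma 3. For $X_0>X_1$, it is the hypothesis of Lemma 4. Lemma 1 then gives sufficiency. If (12) fails, Lemma 5 or Lemma 6 gives an unbalanced equilibrium that attracts an open set. ∎

Next, consider several feeders on a connected, possibly meshed, transmission network. Its lines are lossless with identical uncoupled phases, and it has one source as in Section IV and no loads. Feeder $i$ satisfies Assumption 1 and lies on the grounded-wye side of a delta–wye transformer with susceptance $b_i$. All transformers have the same vector group.

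Let $Z_{ik}$ be the entry of the bus reactance matrix, with the source as reference, for the buses of transformers $i$ and $k$. Let $\kappa_{\rm net}$ be the largest eigenvalue of $Z\operatorname{diag}(b_i)$. Its reciprocal has the form of the generalized short-circuit ratio [13], with transformer susceptances in place of ratings. The next proof combines first- and second-order conditions along the error, as is common in low-rank optimization [14].

**Theorem 2 (Meshed transmission networks).** If $\kappa_{\rm net}\le2$, this system balances almost globally for all positive gains. The statement is false if $2$ is replaced by any number above $3/\lambda_{\rm rev}\approx8.121$.

*Proof.* The second claim follows from (2) and Lemma 5.

For the first, note that the transmission voltages have no zero-sequence component. On such voltages, the map $V\mapsto E$ of Section III is an isometry. The grid energy is thus

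$$\frac12\sum_{\text{lines}}b_{kl}\|E_k-E_l\|^2+\frac12\sum_ib_i\|z_i-E_{k(i)}\|^2,$$

where $k(i)$ is the bus of transformer $i$. We take $E=u$ at the source and treat the other $E_k\in\mathbb C^3$ as interior variables whose entries sum to zero. The proofs of Lemmas 1 and 2 apply unchanged.

Consider a candidate. Each tree has its own $b,n,r,h$ from Lemma 2, and rotating the tree shows $h\ge0$. If $h=0$, this rotation has zero second derivative but a nonzero mixed derivative with the corresponding entry of $E$. Hence $h>0$.

Let $\delta_k=E_k-u$ and $A=\sum_{\text{lines}}b_{kl}\|\delta_k-\delta_l\|^2$. For a tree of phase $p$, put $\gamma=\langle n,u_p\rangle\in[-1,1]$. Its entry $hn-u_p$ of $\delta$ has component $h-\gamma$ along $n$ and squared norm $(h-\gamma)^2+1-\gamma^2$. In what follows, sums run over all trees. Stationarity in the direction $\delta$ and $\kappa_{\rm net}\le2$ give

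$$\sum b(r-h)(h-\gamma)=A\ge\frac12\sum b\big[(h-\gamma)^2+1-\gamma^2\big]. \tag{13}$$

Now move $E$ to $E+j\epsilon\delta$, and rotate each tree rigidly so that it stays aligned with its entry of $E$. The second-order condition is

$$A+\sum b\big[1-\gamma^2+(1-r/h)(h-\gamma)^2\big]\ge0 .$$

Substituting for $A$ and adding four times (13) gives $\sum b\,\Phi\ge0$, where

$$\Phi=(r-h)(h-\gamma)(4+\gamma/h)-2(h-\gamma)^2-(1-\gamma^2).$$

We claim that $\Phi<0$ unless $h=\gamma=1$, where $\Phi=0$. Since $\Phi$ is affine in $r$, and $r$ lies between $h$ and $1$, it suffices to check the endpoints. The case $r=h$ is immediate. For $r=1$,

$$\begin{aligned}-h\Phi&=\Big(\gamma+\frac{h(3-7h)}2\Big)^2+\frac h4\,(4-25h+66h^2-49h^3)\\&=(1-h)^2(1+6h)+(1-\gamma)(7h^2-3h-2)+(1-\gamma)^2 .\end{aligned}$$

The second form settles $h\ge4/5$. For $h\le1/2$, the cubic in the first form is at least $4-25h+41h^2>0$. On $[1/2,4/5]$, it is concave and positive at both ends. This proves the claim.

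Hence $h=\gamma=1$ for every tree, the candidate is nominal, and Lemma 1 applies. ∎

### E. Interpretation of the conditions

*1) Limits of topological conditions.* With the line and transformer of (2), the network of Lemma 5 is well-posed in the sense of [1] and meets conditions 1) and 3) of [1, Thm. 2]. With a delta–delta transformer, the network of Lemma 6 is well-posed and meets condition 1). The unbalanced equilibria coexist with the stable nominal one, so they do not contradict that theorem. They show that its conclusion cannot be made almost global under the same hypotheses. Being exponentially stable, they also survive small losses, loads, power setpoints, and voltage droop at the source.

*2) Grid strength.* For a delta–grounded-wye substation, (12) reduces to $X_L\le(3/\lambda_{\rm rev})X_T$. For $X_T=0.06$ p.u., this is a short-circuit ratio $1/X_L$ of at least about $2.05$ on the transformer rating. The limits are worst-case limits, so a particular feeder may still balance outside them.

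*3) Phase-balancing feedback.* In [1], feedback at one bus suffices for small-signal stability. Subnetworks attached to an infinite bus are decoupled, so $k$ copies of the network of Lemma 5 have at least $4^k$ stable equilibria. Adding the feedback to all copies but one leaves the reversed equilibria of the last copy in place.

## VI. Case studies

Both examples below are evaluated in closed form.

### A. Case 1: Delta–wye substation in a weak grid

Let $X_L=8.4X_T$, slightly above the limit. Then $x=8/5$ and $\rho=7/5$, and for $m_{Q,i}=0$,

$$z=\Big(1,\ \frac{-11+5\sqrt3j}{14},\ \frac{-11-5\sqrt3j}{14}\Big),\qquad H=\frac1{35}\begin{bmatrix}189&-77&-77\\-77&49&23\\-77&23&49\end{bmatrix}.$$

The leading minors of $35H$ are $189$, $3332$, and $45500$, which confirms stability. Each converter runs at nominal frequency and magnitude with zero active power. Yet phase $b$ leads phase $a$ by about $142^\circ$, and the negative-sequence voltage is four times the positive-sequence voltage. The largest current is $2.4/X_1$, so current limits would affect this state unless the grid is very weak relative to the converter ratings.

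### B. Case 2: Ungrounded supply

For $X_0=\infty$, Lemma 6 gives $x=1$. With $m_{Q,i}=0$ and $\epsilon\to0$, the head voltages tend to $(2,e^{-j\pi/3},e^{j\pi/3})=u+\mathbf 1$. The line-to-line voltages at the head approach their nominal values and all currents tend to zero, while phase $a$ of the head approaches $2$ p.u. Current limiting would not react to this state.

## VII. Summary and outlook

For lossless, unloaded radial feeders supplied by a source of fixed magnitude, we determined exactly which grids guarantee almost global phase-balancing of single-phase droop-controlled converters. The ratio $X_0/X_1$ must lie between two explicit constants. Stable reversal of the phase sequence sets the lower limit, and stable neutral inversion sets the upper one.

For meshed transmission networks, we showed only that the best bound on $\kappa_{\rm net}$ lies between $2$ and $3/\lambda_{\rm rev}$. Its exact value remains open, as do almost global guarantees with load, losses, and current limits.
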